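# The Optimal Trade-off between Redundancy and Communication for Non-convex Optimization with Bounded Gradient Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Haddadpour, Kamani, Mahdavi and Cadambe (2019) study non-convex training in which each of $p$ workers stores a fraction $\gamma$ of the data, and gradients of different data chunks have inner products at most $\beta$. Even without noise, their bound on the squared gradient after $R$ rounds is of order $E+B$, where $E=L\Delta/R$ and $B=p^2(1-\gamma)\beta$. Mini-batch SGD and drift-corrected methods give $E$. We show that the optimal order is

$$\min\Big\{E,\ \sqrt{(1-\gamma)BE}+(B^2E)^{1/3}\Big\}.$$

The upper bound needs smoothness of the global objective only, and it extends to stochastic gradients. The lower bound holds in high dimension for every data placement. It covers deterministic gradient methods for all parameters, and randomized methods when $\gamma\le1/2$ or the target error is at least $p^2\beta$.

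## 1. Introduction

Consider minimizing

$$F(x)=\sum_{i=1}^p f_i(x),\qquad x\in\mathbb R^d,$$

where $f_i$ is the loss on the $i$th data chunk. The function $F$ is $L$-smooth and has initial gap at most $\Delta$. Each of $p$ workers stores $q=\gamma p<p$ chunks. We ask how many communication rounds are needed to find a point with $\|\nabla F\|\le\epsilon$.

Haddadpour et al. (2019) proposed RI-SGD, which averages the local models every $\tau$ steps. Their Theorem 4.2 bounds the mean squared gradient over $T=R\tau$ steps by

$$\frac{2\Delta}{\eta T}+\frac{\gamma\eta L\sigma^2}{p}+\frac{p+1}{p}\gamma\eta^2L^2\sigma^2(\tau-1)+2B,\qquad B=p^2(1-\gamma)\beta. \tag{1}$$

Here $\sigma^2$ is the noise level and $\beta$ bounds inner products between gradients of different chunks. The bound certifies accuracy $\epsilon$ only when $\theta=B/\epsilon^2$ is below one. Its step-size condition also imposes $\eta L\tau=O(1)$. It therefore requires order $L\Delta/\epsilon^2$ rounds however small $\theta$ is, as many as mini-batch SGD.

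We prove that the optimal number of rounds is $\Theta(1+\mathcal R)$, where

$$\mathcal R=\frac{L\Delta}{\epsilon^2}\min\big\{1,\ \theta^2+(1-\gamma)\theta\big\}. \tag{2}$$

The contributions are as follows.

- A local SGD bound in which $\eta L\tau$ may be arbitrarily large (Theorem 4.1).
- An algorithm that uses redundancy to attain (2) (Theorem 4.2).
- Matching lower bounds for arbitrary placements (Theorem 4.3).

## 2. Related Work

**Local SGD.** The non-convex guarantees of Yu et al. (2019), Koloskova et al. (2020) and SCAFFOLD (Karimireddy et al., 2020) all contain the term $L\Delta/R$. Under Hessian similarity $\delta$, the number of rounds improves to $O(1+\delta\Delta/\epsilon^2)$ (Murata & Suzuki, 2021; Patel et al., 2022; Tovmasyan et al., 2026). Small $\beta$ does not imply small $\delta$. For example, splitting $\frac L2\|x\|^2$ by coordinates gives $\beta=0$ and $\delta\ge L$. To our knowledge, $O(L\Delta/\epsilon^2)$ was the best guarantee under the assumptions used here.

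**Gradient diversity and redundancy.** Yin et al. (2018) relate near-orthogonality of gradients to useful batch sizes. Adding local updates instead of averaging them is the idea of CoCoA+ (Ma et al., 2015), and FedExP (Jhunjhunwala et al., 2023) enlarges the server step when updates are diverse. Replication has also been used against stragglers (Tandon et al., 2017) and for convex variance reduction (Lee et al., 2017).

**Proof techniques.** We use virtual iterates (Stich, 2019) and the argument behind Landau's inequality, which bounds a first derivative through the function and its second derivative. The lower bounds build on zero-chains (Carmon et al., 2020; Arjevani et al., 2023), on splitting a chain among workers (Arjevani & Shamir, 2015), and on random embeddings (Woodworth et al., 2018). We analyze the embedding by Gaussian conditioning (Bayati & Montanari, 2011).

## 3. Algorithms

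Write $f_A=\sum_{i\in A}f_i$ and $m=p-q$. In both algorithms, worker $j$ stores chunks $j,\dots,j+q-1$ modulo $p$, and the initial point is $x=0$.

**Algorithm 1 (additive local SGD).** Fix a partition $\mathcal P$ of the chunks, with each part stored on its own worker. In each of $R$ rounds:

1. Each part $A$ sets $y_A=x$ and takes $\tau$ SGD steps on $f_A$ with step size $\eta$. A step uses one query per chunk.
2. The server sets $x\leftarrow x+\sum_A(y_A-x)$.

Output $z^t=x+\sum_A(y_A^t-x)$, where $t$ is uniform on $\{0,\dots,T-1\}$ and $x$ is the starting point of the round containing $t$.

Define

$$B_A=|A|(p-|A|)\beta,\qquad B_{\mathcal P}=\sum_{A\in\mathcal P}B_A.$$

Singletons give $B_{\mathcal P}\le p^2\beta$. One part of size $q$ together with $m$ singletons gives $B_{\mathcal P}\le2B$.

The second algorithm is for $\gamma\ge1/2$ and $\theta\le2^{-10}$. Choose $K=\lfloor p/m\rfloor$ disjoint intervals $M_1,\dots,M_K$ of $m$ chunks each. Each $M_j$, and each complement $M_j^c$, is stored on some worker. Put

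$$\tau_2=\Big\lfloor\frac1{64\theta}\Big\rfloor,\qquad \tau_1=\tau_2\min\Big\{K,\Big\lfloor\frac1{512\theta}\Big\rfloor\Big\}.$$

A *run on $A$ with cap $n$* repeats the following at most $n$ times. It estimates $\nabla f_A(y)$ by $\hat g$. If $\|\hat g\|\le\epsilon/4$, it *halts*. Otherwise it sets $y\leftarrow y-\hat g/L$. A run that takes all $n$ steps is *full*.

**Algorithm 2.** Repeat this two-round phase.

1. For all $j$ in parallel, run on $M_j^c$ from $x$ with cap $\tau_1$, reaching $x+u_j$. If some run is full, move to its endpoint and start a new phase.
2. For all $j$ in parallel, run on $M_j$ from $x+u_j$ with cap $\tau_2$, reaching $x+u_j+v_j$. If some run halts, output its endpoint.
3. Otherwise discard the $u_j$ and set $x\leftarrow x+\sum_jv_j$.

Step 3 collects the progress of $K$ separate trajectories. This produces the factor $1-\gamma$ in (2).

## 4. Convergence Analysis

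### 4.1. Assumptions

All $f_i$ are continuously differentiable, $\beta>0$, and $\epsilon^2\le L\Delta$. The letters $c,C$ denote positive absolute constants.

**Assumption 1.** $\nabla F$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$.

**Assumption 2.** A query $(i,x)$ uses fresh randomness to return $\tilde g$ with $\mathbb E\tilde g=\nabla f_i(x)$ and
$$\mathbb E\|\tilde g-\nabla f_i(x)\|^2\le C_1\|\nabla f_i(x)\|^2+\sigma^2/p.$$

**Assumption 3.** $|\langle\nabla f_i(x),\nabla f_k(y)\rangle|\le\beta$ for all $i\ne k$ and all $x,y$.

We say that Assumption 3 holds *samplewise* if it remains true almost surely when $\nabla f_i(x)$ is replaced by $\tilde g$. An example is an empirical average of smooth $1$-Lipschitz losses of linear predictions, split into equal chunks. If feature vectors from different chunks have inner products of magnitude at most $p^2\beta$, the assumption holds samplewise.

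**Remark 1.** Haddadpour et al. also use the inner-product bound at two different points, in their equation (54). That step applies it to $i=k$ as well. This would force $\|\nabla F\|^2\le p^2\beta$ everywhere, so that (1) would have content only for $\gamma>1/2$. We use only $i\ne k$, and gradients may be unbounded.

### 4.2. Main results

**Theorem 4.1.** *Let Assumptions 1–3 hold, and put $\kappa=\eta L+6\eta^2L^2\tau$. If $\eta L+C_1\kappa\le1$, the output $\hat x$ of Algorithm 1 satisfies*

$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{2\Delta}{\eta T}+\kappa(\sigma^2+C_1p^2\beta)+(104+32\eta L\tau)B_{\mathcal P}.$$

*If Assumption 3 holds samplewise, one may take $\kappa=\eta L$. If $\tau=1$, one may take $\kappa=\eta L$ and omit the last term.*

**Corollary 4.1.1.** *Let $C_1=0$. With $R$ rounds and $N$ queries per chunk, where $R$ divides $N$, Algorithm 1 with tuned step and batch sizes attains*

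$$\mathbb E\|\nabla F(\hat x)\|^2\le C\left[\frac{L\Delta}N+\sigma\sqrt{\frac{L\Delta}N}+\min\left\{\frac{L\Delta}R,\ \sqrt{\frac{L\Delta B_{\mathcal P}}R}+\Big(\frac{\sigma^2L^2\Delta^2}{RN}\Big)^{1/3}\right\}\right].$$

*The cube-root term is absent in the samplewise case.*

**Theorem 4.2.** *Under Assumptions 1–3, a point with $\|\nabla F\|\le\epsilon$ can be found with probability at least $0.9$ in $O(1+\mathcal R)$ rounds. Each worker takes $O(L\Delta/\epsilon^2)$ local steps, with batch sizes independent of $d$. With exact gradients, a deterministic algorithm suffices.*

For the lower bounds, an *algorithm* has $R\ge1$ rounds. In each round, every worker selects at most $q$ chunks and queries their gradients adaptively. All queries and answers are then broadcast. The placement may change between rounds.

The number of workers, the number of queries, and the norms of the query points and the output may have any finite bounds that do not depend on $d$. The algorithms above fit this model, after stopping them on a small-probability event in the stochastic case. An algorithm *succeeds* if, for every $d$ and every instance satisfying Assumptions 1–3, its output has $\|\nabla F\|\le\epsilon$ with probability at least $1/2$.

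**Theorem 4.3.**

*(a) Every randomized algorithm that succeeds with exact gradients has*
$$R\ge c\,\frac{L\Delta}{\epsilon^2}(1-\gamma)\min\{\theta,1-\gamma\}.$$

*(b) Every deterministic algorithm that succeeds with exact gradients has*
$$R\ge c\,\frac{L\Delta}{\epsilon^2}\min\{1,\theta^2\}.$$

*(c) Let $\epsilon^2\le cL\Delta$. Every randomized algorithm that succeeds with $p$ workers and $N$ queries per worker has*
$$N\ge c\,\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big).$$
*This holds even when $C_1=0$ and Assumption 3 holds samplewise.*

Part (a) matches (2) when $\theta\le1-\gamma$ or $\gamma\le1/2$. Part (b) matches it when $\theta\ge1-\gamma$. Up to constants and one additive round, we obtain the following comparison.

| Accuracy | Bound (1) | Mini-batch SGD, SCAFFOLD | Optimal rounds |
|---|---|---|---|
| $\epsilon^2\gtrsim p^2\beta$ | $L\Delta/\epsilon^2$ | $L\Delta/\epsilon^2$ | $(p-q)^2\beta L\Delta/\epsilon^4$ |
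| $B\lesssim\epsilon^2\lesssim p^2\beta$ | $L\Delta/\epsilon^2$ | $L\Delta/\epsilon^2$ | $B^2L\Delta/\epsilon^6$ |
| $\epsilon^2\lesssim B$ | no guarantee | $L\Delta/\epsilon^2$ | $L\Delta/\epsilon^2$ |

**Remark 2.** Suppose that $\gamma\le1/2$, $C_1=0$, and Assumption 3 holds samplewise. Corollary 4.1.1 with singletons then matches (a) and (c) simultaneously. Thus Algorithm 1 without redundancy is optimal in both rounds and queries. Redundancy saves more than a constant factor in rounds only as $\gamma\to1$.

## 5. Conclusion

Bounded gradient correlation reduces the number of rounds below $L\Delta/\epsilon^2$, and (2) gives the size of the reduction at every redundancy level. Two questions remain. Our proof that the $\theta^2$ term is necessary covers only deterministic algorithms, and its individual chunks can have much larger curvature than $F$. We also do not determine how many queries are needed to attain the optimal number of rounds as $\gamma\to1$.

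# Appendix

## A. Notation

For a vector $u$ and a set $A$ of chunks, define the possibly infinite seminorm

$$|u|_A=\sum_{k\in A}\sup_y|\langle\nabla f_k(y),u\rangle|.$$

Integration along a segment and Assumption 3 give, respectively,

$$|f_A(y+u)-f_A(y)|\le|u|_A,\qquad |\nabla f_i(y)|_A\le|A|\beta\quad(i\notin A). \tag{3}$$

Expanding the square shows that, for arbitrary points $y_i$,

$$\sum_i\|\nabla f_i(y_i)\|^2\le\Big\|\sum_i\nabla f_i(y_i)\Big\|^2+p^2\beta. \tag{4}$$

## B. Proof of Theorem 4.1

Let $G^t=\sum_A\nabla f_A(y_A^t)$, let $\tilde G^t$ be its stochastic version, and put $\Sigma_t=\mathbb E\|\tilde G^t-G^t\|^2$. The proof uses two lemmas.

**Lemma B.1.** *The vector $v=\nabla f_A(y+u)-\nabla f_A(y)$ satisfies*

$$\text{(i)}\ \ \|v\|^2\le L^2\|u\|^2+8B_A,\qquad\text{(ii)}\ \ \|v\|^2\le8L|u|_A+16B_A.$$

**Lemma B.2.** *If the round containing $t$ starts at $t_0$, then*

$$\mathbb E\|\nabla F(z^t)-G^t\|^2\le6\eta^2L^2\sum_{s=t_0}^{t-1}\Sigma_s+(104+32\eta L\tau)B_{\mathcal P}.$$

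*The sum can be omitted in the samplewise case. The left side is zero if $\tau=1$.*

**Final step.** The identity $z^{t+1}=z^t-\eta\tilde G^t$ holds at every step, including synchronizations. Smoothness and polarization give

$$\frac2\eta\mathbb E[F(z^{t+1})-F(z^t)]\le-\mathbb E\|\nabla F(z^t)\|^2-(1-\eta L)\mathbb E\|G^t\|^2+\mathbb E\|\nabla F(z^t)-G^t\|^2+\eta L\Sigma_t.$$

Sum over $t$ and apply Lemma B.2. Each $\Sigma_t$ receives a total coefficient of at most $\kappa$. By independence and (4),

$$\Sigma_t\le\sigma^2+C_1p^2\beta+C_1\mathbb E\|G^t\|^2.$$

The coefficient of $\mathbb E\|G^t\|^2$ is therefore at most $-1+\eta L+C_1\kappa\le0$. Dividing by $T$ proves the theorem. ∎

**Proof of Corollary 4.1.1.** If the minimum is attained by its first entry, take $\tau=1$, batches of size $N/R$, and $\eta=\min\{1/L,\sqrt{\Delta N/(L\sigma^2R^2)}\}$.

Otherwise $B_{\mathcal P}\le L\Delta/R$, and hence $B_{\mathcal P}\le\sqrt{L\Delta B_{\mathcal P}/R}$. Take $\tau=N/R$ and

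$$\eta=\min\Big\{\frac1L,\ \sqrt{\frac\Delta{L\sigma^2N}},\ \sqrt{\frac\Delta{L\tau B_{\mathcal P}N}},\ \Big(\frac\Delta{L^2\tau\sigma^2N}\Big)^{1/3}\Big\},$$

omitting the last entry in the samplewise case. Substitution in Theorem 4.1 gives the claim. ∎

## C. Proof of Theorem 4.2

The following lemma transfers progress from different trajectories to a common starting point.

**Lemma C.1.** *If $|u_j|_{M_j}\le a$ and $|v_j|_{M_j^c}\le b$ for all $j$, then*

$$F\Big(x+\sum_jv_j\Big)-F(x)\le\sum_j\big[F(x+u_j+v_j)-F(x+u_j)\big]+2K(a+b).$$

Fix a sufficiently small absolute constant $\theta_0\le2^{-10}$.

**Cases covered by Algorithm 1.** Use $\eta=1/(2L)$ and a partition with $B_{\mathcal P}\le2B$. If $\theta>\theta_0$, take $\tau=1$. If $\theta\le\theta_0$ and $\gamma<1/2$, take $\tau=\lceil\min\{\theta_0/\theta,L\Delta/\epsilon^2\}\rceil$.

Batching divides both $C_1$ and $\sigma^2$ by the batch size. For large batches and $R=\lceil CL\Delta/(\tau\epsilon^2)\rceil=O(1+\mathcal R)$, Theorem 4.1 gives mean squared gradient at most $\epsilon^2/10$. Markov's inequality gives the claim. With exact gradients, one extra round can evaluate every $z^t$ and select the best.

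**The remaining case.** Let $\gamma\ge1/2$ and $\theta\le\theta_0$, and use Algorithm 2. Note that $B_{M_j}=B_{M_j^c}\le B$.

Put $G=\sqrt{2L\Delta}\ge\epsilon$. This bounds $\|\nabla F\|$ on the set $\{F\le F(0)\}$, and we show inductively that all iterates stay in this set. Suppose first that every gradient estimate has error at most

$$\nu=\frac{c_0\epsilon^2}{K\tau_1G},$$

where $c_0$ is a small absolute constant.

*A single step.* For the exact local gradient $g$, we have $\langle\nabla F,\hat g\rangle\ge\|g\|^2-B-\nu G$. Since $\|\hat g\|>\epsilon/4$, the step decreases $F$ by at least

$$\frac1L\Big[(\|\hat g\|-\nu)^2-\frac12\|\hat g\|^2-B-\nu G\Big]\ge\frac{\epsilon^2}{64L}. \tag{5}$$

Let $u_j^0,v_j^0$ be the displacements obtained by replacing each estimate with the exact gradient at the same point. They lie within $\tau_1\nu/L$ of $u_j,v_j$. By (3),

$$|u_j^0|_{M_j}\le\tau_1B/L,\qquad |v_j^0|_{M_j^c}\le\tau_2B/L.$$

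*The output.* If $x+u_j+v_j$ is returned, both runs with index $j$ halted. Apply Lemma B.1 to $f_{M_j^c}$, using (ii) for $v_j^0$ and (i) for $v_j-v_j^0$. This gives

$$\|\nabla F(x+u_j+v_j)\|\le\frac\epsilon2+2\nu+\sqrt{(8\tau_2+16)B}+\sqrt{\tau_1^2\nu^2+8B}.$$

The right side is at most $(\frac12+\frac38+0.09+3c_0)\epsilon\le\epsilon$.

*Progress in a phase.* Suppose step 3 is reached, and apply Lemma C.1 to $u_j^0,v_j^0$. Moving a point of $\{F\le F(0)\}$ by distance $e$ changes $F$ by at most $Ge+Le^2/2$. Replacing $u_j^0,v_j^0$ by $u_j,v_j$ on the right side therefore costs $O(c_0\epsilon^2/L)$ in total. By (5),

$$F(x)-F\Big(x+\sum_jv_j^0\Big)\ge\frac{K\epsilon^2}L\Big(\frac{\tau_2}{64}-2\theta\tau_1-2\theta\tau_2\Big)-O\Big(\frac{c_0\epsilon^2}L\Big).$$

The first parenthesis is at least $5\tau_2/512$. In particular, $x+\sum_jv_j^0$ lies in the sublevel set, so passing to $x+\sum_jv_j$ costs another $O(c_0\epsilon^2/L)$. The phase thus decreases $F$ by at least

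$$\frac{K\tau_2\epsilon^2}{128L}\ge\frac{\tau_1\epsilon^2}{128L}.$$

By (5), a phase that ends in step 1 also achieves the last amount.

**Final step.** There are at most $1+128L\Delta/(\tau_1\epsilon^2)$ phases. Since $1/\tau_1=O(\theta^2+(1-\gamma)\theta)$, this is $O(1+\mathcal R)$. Each phase has $O(\tau_1)$ sequential steps, and by (5) the last one has $O(L\Delta/\epsilon^2)$. This gives the stated number of steps.

Up to the first inaccurate estimate, (4) bounds the variance of every unbatched estimate by $\sigma^2+C_1(G^2+p^2\beta)$. There are $O(KL\Delta/\epsilon^2)$ such estimates. By Chebyshev's inequality and a union bound, a batch size independent of $d$ makes all errors at most $\nu$ with probability at least $0.9$. ∎

## D. Proof of Theorem 4.3

We construct two instances in a fixed dimension and then embed them randomly.

### D.1. The instances

Fix a smooth nondecreasing $h$ with $h=0$ on $(-\infty,0]$ and $h=1$ on $[1,\infty)$. Fix a smooth $W\ge0$ supported in $[-20,20]$, with $W'=1$ on $[-2,2]$ and $W'\ge-1/2$ everywhere. For $\rho\ge20$, let

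$$\xi_\rho(s)=h(2-s/\rho),\qquad V_\rho(s)=\int_0^sh(|r|-1)\,h(2\rho+1-r)\,dr,\qquad P(s)=\int_0^sh(r-1)\,dr.$$

Then $V_\rho\le2\rho$, both $V_\rho'$ and $P'$ vanish on $[-1,1]$, and

$$V_\rho'(s)+W'(s)\ge1/2\qquad\text{for }s\le2\rho. \tag{6}$$

There are $J=2R+1$ stages. In stage $j$, chunk $i$ owns a coordinate $z_{j,i}$. Put $s_{j,i}=\sqrt{n_j}\,z_{j,i}$, with $n_j$ specified below, and define the gates

$$\Gamma_j=h\Big(3-\frac4{n_j}\sum_{k=1}^p\xi_\rho(s_{j,k})\Big),\qquad \Lambda_{j,i}=h\Big(1-\sum_{l<j,\ l\equiv j\ (\mathrm{mod}\ 2)}\xi_\rho(s_{l,i})\Big).$$

**Instance I** has a parameter $\ell\ge20p/m$. Set $\rho=\ell$ and $H_j=\Gamma_j$. Set $n_j=m$ for odd $j$ and $n_j=p$ for even $j$.

**Instance II** has a parameter $\ell\ge20$. Set $\rho=\ell^2$ and $n_j=p$. In stage $j$, chunk $i$ also owns $p$ *anchor* coordinates $w_{j,i,k}$, $k\in[p]$. Put $t_{j,i,k}=\sqrt{mp}\,w_{j,i,k}$ and

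$$H_j=\Gamma_j\Gamma_j',\qquad \Gamma_j'=h\Big(2-\frac8{mp}\sum_{i,k}\big(1-\xi_\ell(t_{j,i,k})\big)\Big).$$

In both instances, set $H_0=1$ and $\Phi=\sum_i\phi_i$, where

$$\phi_i=-\sum_{j=1}^J\frac1{n_j}\Big[V_\rho(s_{j,i})+H_{j-1}\Lambda_{j,i}W(s_{j,i})\Big]+\frac1{mp}\sum_{j,k}P(t_{j,i,k}). \tag{7}$$

The last sum is absent in Instance I.

**Lemma D.1.** *All gradients $\nabla\phi_i$ are bounded, and:*

1. *$\Phi$ is $C$-smooth.*
2. *$\Phi(0)-\inf\Phi$ is at most $CJ\ell p/m$ in Instance I and at most $CJ\ell^2$ in Instance II.*
3. *Assumption 3 holds with constant $C/(\ell pm)$.*
4. *If $s_{J,i}\le1$ for all $i$, then $\|\nabla\Phi\|^2\ge1/8$.*

### D.2. The oracle

In Instance I, a query $(i,y)$ receives $O_i(y)=\nabla\phi_i(y)$.

In Instance II, let $j=j(y)$ be the last stage for which some $\lambda_i=\partial\phi_i(y)/\partial z_{j,i}$ is nonzero. Write $\mathbf e(\cdot)$ for coordinate vectors and put $\mu=3/(\ell\sqrt m)$. The answer is

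$$O_i(y)=\nabla\phi_i(y)+\mu\sum_k\big[\lambda_i\mathbf e(w_{j,k,i})-\lambda_k\mathbf e(w_{j,i,k})\big]. \tag{8}$$

If no such stage exists, there is no correction. The next lemma shows that these answers are exact gradients of a valid instance.

**Lemma D.2.** *For each finite set $Y$, there are smooth $\tilde\phi_i$ with $\sum_i\tilde\phi_i=\Phi$ and $\nabla\tilde\phi_i=O_i$ on $Y$. They satisfy Assumption 3 with constant $C/(\ell pm)$, and their gradients are bounded independently of $Y$.*

Set $\delta=1/(4p)$. Call an execution *confined* if every query point, and the output, lies within distance $\delta$ of the span of the answers available to its issuer.

**Lemma D.3.** *In either instance, the output of a confined $R$-round execution has $s_{J,i}\le1$ for all $i$.*

**Lemma D.4.** *Fix $n$ and $a,b>0$. Let $U\in\mathbb R^{d\times n}$ have independent $N(0,1/d)$ entries. Answer each query $(i,x)$ by $aU\,O_i(bU^\top x)$, where $O_i$ is any oracle on $\mathbb R^n$ whose randomness is independent of $U$. Then the induced execution on $\mathbb R^n$ is confined with probability tending to one as $d\to\infty$.*

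### D.3. Final step

Let $n$ be the dimension of the instance. Put $a=6\epsilon$ and $L_0=L/(2C)$, with $C$ the smoothness constant of $\Phi$, and define

$$f_i(x)=\frac{a^2}{L_0}\,\phi_i\Big(\frac{L_0}aU^\top x\Big). \tag{9}$$

As $d\to\infty$, $U^\top U\to I$ in probability. Since the gradients are bounded, the following hold with probability tending to one:

- $F$ is $L$-smooth, and its gap is at most $a^2/L_0$ times that of $\Phi$.
- Cross inner products are at most $C\epsilon^2/(\ell pm)$. This is at most $\beta$ when $\ell\ge C/\theta$.
- By Lemmas D.1, D.3 and D.4, the output has $\|\nabla F\|^2\ge a^2/16>\epsilon^2$.

**(a)** Use Instance I with $\ell=\max\{20p/m,C/\theta\}$. Its gap is at most $\Delta$ whenever

$$2R+1\le c\,\frac{L\Delta}{\epsilon^2}(1-\gamma)\min\{\theta,1-\gamma\}.$$

In that case, averaging over $U$ gives a fixed valid instance on which the algorithm fails with probability greater than $1/2$. Since $2R+1\le3R$, part (a) follows.

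**(b)** Use Instance II with $\ell=\max\{20,C/\theta\}$. Its gap is at most $\Delta$ whenever $2R+1\le c(L\Delta/\epsilon^2)\min\{1,\theta^2\}$.

Run the deterministic algorithm against (8), and fix a $U$ for which the execution is confined and $U^\top U$ is sufficiently close to $I$. Apply Lemma D.2 to the finitely many queried points, and use $\tilde\phi_i$ in (9). The required closeness does not depend on these points, because the gradient bound in that lemma is uniform. The resulting instance is valid and produces the same answers, so the algorithm fails on it.

**(c)** We use Lemmas 2 and 3 of Arjevani et al. (2023). For $J\ge1$ and $\pi\in(0,1]$, they provide a function $\Psi:\mathbb R^J\to\mathbb R$ and a bounded unbiased gradient oracle with these properties:

- $\Psi$ is $152$-smooth and has gap at most $12J$.
- $\|\nabla\Psi(z)\|>1$ whenever $|z_J|<1$.
- The oracle has variance at most $23^2(1-\pi)/\pi$.
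- If $|z_l|\le1/4$ for all $l>j$, the answer is supported on the first $j+\zeta$ coordinates, where $\zeta$ is a fresh Bernoulli$(\pi)$ variable.

Take $\phi_i=p^{-1}\Psi(\sqrt p\,z_i)$ on $p$ disjoint coordinate blocks, and embed by (9). Choose $J=\lfloor cL\Delta/\epsilon^2\rfloor\ge1$ and $1/\pi=1+c\sigma^2/\epsilon^2$. Before embedding, answers from different blocks are bounded and orthogonal. Hence Assumptions 1–3 hold, with Assumption 3 samplewise, when $U^\top U$ is close to $I$.

Suppose $\pi N\le J/8$. By Markov's inequality, with probability at least $3/4$ fewer than $pJ/2$ of the Bernoulli variables equal one. In a confined execution, each such event reveals at most one new coordinate of one block. At least half of the blocks therefore have an unrevealed last coordinate, and the output has $\|\nabla\Phi\|^2\ge1/2$. Lemma D.4 and averaging over $U$ show that the algorithm does not succeed. Thus $N>J/(8\pi)$. ∎

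## E. Proof of Lemmas

### E.1. Proof of Lemma B.1

Let $v'$ be the corresponding gradient difference for $f_{A^c}$. Then $|\langle v,v'\rangle|\le4B_A$, so

$$L^2\|u\|^2\ge\|v+v'\|^2\ge\|v\|^2-8B_A.$$

This proves (i).

For (ii), note that $|v|_{A^c}\le2B_A$. Write $f_A=F-f_{A^c}$. Smoothness of $F$ and (3) give, for every $w$ and $s>0$,

$$|f_A(w+sv)-f_A(w)-s\langle\nabla f_A(w),v\rangle|\le\tfrac L2s^2\|v\|^2+4sB_A.$$

Apply this at $w=y+u$ and at $w=y$, and subtract. The four function values form two pairs whose arguments differ by $u$. By (3),

$$s\|v\|^2\le2|u|_A+Ls^2\|v\|^2+8sB_A.$$

Taking $s=1/(2L)$ proves (ii). ∎

### E.2. Proof of Lemma B.2

Write $y_A^t=x+u_A+e_A$, where $u_A=-\eta\sum_{s=t_0}^{t-1}\nabla f_A(y_A^s)$ and $e_A$ is the accumulated noise. Put $u=\sum_Au_A$ and $e=\sum_Ae_A$. Orthogonality of the noise increments gives

$$\mathbb E\|e\|^2=\sum_A\mathbb E\|e_A\|^2=\eta^2\sum_{s=t_0}^{t-1}\Sigma_s.$$

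By (3), $|u-u_A|_A\le\eta\tau B_A$. Let $d_A=\nabla f_A(x+u)-\nabla f_A(y_A^t)$. Pass through the point $x+u_A$ and use both parts of Lemma B.1:

$$\|d_A\|^2\le(16\eta L\tau+48)B_A+2L^2\|e_A\|^2.$$

Assumption 3 gives $\|\sum_Ad_A\|^2\le\sum_A\|d_A\|^2+4B_{\mathcal P}$. Finally, $z^t=x+u+e$, so

$$\|\nabla F(z^t)-G^t\|^2\le2L^2\|e\|^2+2\Big\|\sum_Ad_A\Big\|^2.$$

These inequalities prove the bound. In the samplewise case, take $u_A=y_A^t-x$ and $e_A=0$; the bound on $|u-u_A|_A$ still holds. If $\tau=1$, then $y_A^t=z^t$ for every $A$. ∎

### E.3. Proof of Lemma C.1

In $F(x+\sum_lv_l)$, remove $v_l$ from the argument of every chunk outside $M_l$. By (3), this costs at most $\sum_l|v_l|_{M_l^c}\le Kb$. Since the blocks are disjoint,

$$F\Big(x+\sum_jv_j\Big)-F(x)\le\sum_j[f_{M_j}(x+v_j)-f_{M_j}(x)]+Kb.$$

In the $j$th bracket, shifting both arguments by $u_j$ costs at most $2a$. Replacing $f_{M_j}$ by $F$ then costs at most $b$. ∎

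### E.4. Proof of Lemma D.1

*Gate estimates.* Let $\zeta$ be $\xi_\rho$ or $1-\xi_\rho$. Since $\zeta\ge0$ and $|\zeta''|\le C/\rho^2$, we have $(\zeta')^2\le C\zeta/\rho^2$. Consider a gate

$$Q=h\Big(b_1-\frac{b_2}{n}\sum_l\zeta(\sqrt n\,y_l)\Big)$$

with positive absolute constants $b_1,b_2$. Its derivatives vanish unless $\sum_l\zeta\le Cn$. The chain rule therefore gives

$$|\partial_lQ|\le\frac C{\rho\sqrt n},\qquad\|\nabla Q\|\le\frac C\rho,\qquad\|\nabla^2Q\|\le\frac C{\rho^2}. \tag{10}$$

This applies to $\Gamma_j$, to $\Gamma'_j$ with $\ell$ in place of $\rho$, and to $\Lambda_{j,i}$ in the variables $s$ with $n=1$. In particular, $\|\nabla H_j\|\le C/\ell$ and $\|\nabla^2H_j\|\le C/\ell^2$.

*Active terms.* Fix a point, a chunk $i$ and a parity. The product $\Lambda_{j,i}W(s_{j,i})$ and all its derivatives vanish unless $j$ is the first index of that parity with $s_{j,i}\le\rho$. So at most one such term is active for each chunk and parity.

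**(1)** The $V_\rho$ and $P$ terms have bounded diagonal Hessians. The rest of $\Phi$ is $-\sum_jH_{j-1}Y_j$, where

$$Y_j=\frac1{n_j}\sum_i\Lambda_{j,i}W(s_{j,i}).$$

Both $|Y_j|$ and $\|\nabla Y_j\|^2$ are at most $Cp/n_j\le C\ell$. The Hessian has three kinds of terms.

- $\sum_jH_{j-1}\nabla^2Y_j$ is block diagonal by chunk and parity, with one bounded active term in each block.
- $\sum_jY_j\nabla^2H_{j-1}$ is block diagonal by stage and has norm at most $C/\ell$.
- In $\sum_j\nabla H_{j-1}\nabla Y_j^\top$, the left vectors have disjoint supports, and so do the right vectors. This matrix and its transpose have norm at most $C/\sqrt\ell$.

**(2)** We have $\Phi(0)\le0$ and $\Phi\ge-\sum_j(p/n_j)(2\rho+C)$.

**(3)** Write $\nabla\phi_i=a_i+b_i$, where

$$b_i=-\sum_j\frac1{n_j}\Lambda_{j,i}W(s_{j,i})\nabla H_{j-1}.$$

This sum has at most two nonzero terms. The vector $a_i$ is supported on coordinates owned by $i$. Its entries have magnitude at most $C/\sqrt{n_j}$ at $z_{j,i}$, and at most $1/\sqrt{mp}$ at anchors. In particular, the gradients are bounded.

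Let $i\ne k$, and evaluate the two gradients at arbitrary points. Then $\langle a_i,a_k\rangle=0$. In Instance I, $n_{j-1}n_j=pm$, so (10) gives

$$|\langle a_i,b_k\rangle|\le\frac C{\ell pm},\qquad|\langle b_i,b_k\rangle|\le\frac C{\ell^2m^2}\le\frac C{\ell pm}.$$

In Instance II, the anchor entries of $b_k$ are at most $C/(p\ell\sqrt{mp})$. Chunk $i$ owns $p$ anchors in each stage. Hence

$$|\langle a_i,b_k\rangle|\le\frac C{\ell^2p^2}+\frac C{\ell pm},\qquad|\langle b_i,b_k\rangle|\le\frac C{\ell^2p^2}.$$

**(4)** All gates are nondecreasing in the $z$-coordinates and nonincreasing in the anchors, and $W\ge0$.

Suppose some $\Gamma'_j<1$. Then more than $mp/8$ anchors have $t_{j,i,k}>\ell$. The partial derivative of $\Phi$ in each is at least $1/\sqrt{mp}$, which proves the claim.

Otherwise $H_j=\Gamma_j$ for all $j\ge1$, as always holds in Instance I. Let $j^*$ be the first stage in which at least $n_{j^*}/2$ indices have $s_{j^*,i}<2\rho$. It exists because stage $J$ qualifies. Then $H_j=1$ for all $j<j^*$.

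For each of these indices $i$, take the first $j\le j^*$ of the same parity with $s_{j,i}<2\rho$. At this index $H_{j-1}=\Lambda_{j,i}=1$. By (6) and monotonicity of the gates,

$$-\frac{\partial\Phi}{\partial z_{j,i}}\ge\frac1{2\sqrt{n_{j^*}}}.$$

Summing the squares gives at least $1/8$. ∎

### E.5. Proof of Lemma D.2

Choose smooth cutoffs $0\le\chi_y\le1$, for $y\in Y$, with disjoint compact supports and $\chi_y=1$ near $y$. For $\alpha>0$, define

$$\omega_{i,k}(y')=\sum_{y\in Y}\mu\lambda_i(y)\,\chi_y(y')\,\alpha\sin\frac{\langle\mathbf e(w_{j(y),k,i}),\,y'-y\rangle}\alpha,$$

omitting points at which there is no correction. Set

$$\tilde\phi_i=\phi_i+\sum_k(\omega_{i,k}-\omega_{k,i}).$$

The sum over $i$ is unchanged, and the gradients on $Y$ equal (8).

Everywhere, $\nabla\tilde\phi_i=a_i+b_i+d_i+r_i$, where $r_i$ contains the derivatives of the cutoffs and tends uniformly to zero as $\alpha\to0$. The vector $d_i$ is supported on the anchors $w_{j,k,i}$ and $w_{j,i,k}$, $k\in[p]$, of a single stage. Since $|\lambda_k|\le C/\sqrt p$, its entries are at most $C/(\ell\sqrt{mp})$.

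For $k\ne i$, the support of $d_i$ shares at most one coordinate with that of $a_k$, and at most two with that of $d_k$. It has at most $2p$ coordinates in total. The entry bounds of Section E.4 now give, at arbitrary pairs of points,

$$|\langle d_i,a_k\rangle|\le\frac C{\ell pm},\qquad|\langle d_i,d_k\rangle|+|\langle d_i,b_k\rangle|\le\frac C{\ell^2pm}.$$

A sufficiently small $\alpha$ completes the proof. ∎

### E.6. Proof of Lemma D.3

We use induction over rounds, and over each worker's queries within a round. Let $S$ be the worker's set of chunks in round $r$. Note that $H_j=0$ implies $\nabla H_j=0$, since $H_j\ge0$.

*Instance I.* Let $\mathcal V$ be spanned by the stages before $2r-1$ and the vectors $\mathbf e(z_{2r-1,i})$, $i\in S$. We claim that all answers available to the worker lie in $\mathcal V$.

By induction, its next query lies within $\delta$ of $\mathcal V$. At least $m$ coordinates of stage $2r-1$, and all later coordinates, then have $|s_{j,k}|\le1$. Hence $H_j=0$ for $j\ge2r-1$. Every term of (7) with index $j>2r-1$ has zero gradient, so the answer lies in $\mathcal V$.

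*Instance II.* Let $\mathcal V$ be spanned by the stages before $r$ and the vectors

$$\mathbf e(z_{r,i})+\mu\sum_{l}\mathbf e(w_{r,l,i}),\qquad\mathbf e(w_{r,i,k})\qquad(i\in S,\ k\in[p]).$$

At a point within $\delta$ of $\mathcal V$,

$$|t_{r,k,i}-3s_{r,i}/\ell|\le1\qquad\text{for all }k\notin S,\ i\in[p].$$

If $\Gamma_r>0$, more than $p/4$ indices $i$ have $s_{r,i}>\ell^2$. At least $mp/4$ anchors then have $t_{r,k,i}\ge2\ell$, so $\Gamma'_r=0$. Thus $H_r=0$ in every case. Also $H_j=0$ for $j>r$, because those stages are near zero.

Every term of (7) with index $j>r$ therefore has zero gradient. The stage-$r$ part of $\nabla\phi_i$ involves only $z_{r,i}$ and the anchors owned by $i$. If $j(y)=r$, the correction in (8) places the answer in $\mathcal V$. Otherwise the $z_{r,i}$ entry is zero and any correction lies in an earlier stage, so the answer is again in $\mathcal V$.

In both instances, no answer has a component in stage $J=2R+1$. The output thus has $|s_{J,i}|\le\sqrt p\,\delta\le1$. ∎

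### E.7. Proof of Lemma D.4

Condition on all randomness other than $U$. Fix a query, or the output, and call it $x_k$. List the earlier queries available to its issuer in causal order as $x_1,\dots,x_{k-1}$, with answers $aUv_1,\dots,aUv_{k-1}$. Let $e_1,\dots,e_k$ be the Gram–Schmidt vectors of $x_1,\dots,x_k$, with $e_l=0$ when $x_l$ is dependent on its predecessors. Put

$$X_l=\operatorname{span}(e_1,\dots,e_{l-1}),\qquad\mathcal V_l=\operatorname{span}(v_1,\dots,v_{l-1}).$$

The history can be generated by alternately revealing $U^\top e_l$ and $Uv_l$. Each is a linear observation of $U$, chosen using earlier observations only. Orthogonal components of a Gaussian matrix are independent. By induction, given the observations preceding $x_l$, the block $\Pi_{X_l^\perp}U\Pi_{\mathcal V_l^\perp}$ is distributed as the same block of a fresh Gaussian matrix. Here $\Pi$ denotes orthogonal projection.

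The vector $e_l\in X_l^\perp$ is determined by those observations, so

$$\mathbb E\|\Pi_{\mathcal V_l^\perp}U^\top e_l\|^2\le n/d.$$

Let $D$ be the bound on $\|x_k\|$. Since $\mathcal V_l\subseteq\mathcal V_k$, Cauchy–Schwarz gives

$$\mathbb E\operatorname{dist}(bU^\top x_k,\mathcal V_k)^2\le b^2D^2kn/d.$$

Both $D$ and the total number of queries are bounded independently of $d$. Markov's inequality and a union bound finish the proof. ∎
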